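# A Lighter Touch: Equal Errors for General Convex Losses and the Exact Optimal Weight in Last Layer Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

When the last layer of a network is retrained on a small imbalanced sample, weighting the classes by the ratio of their priors does not balance their errors. Stromberg, Thrampoulidis and Sankar found the weight that does, for unregularized square loss on isotropic Gaussian features with fewer than two dimensions per minority sample. They showed it to be optimal under a monotonicity assumption.

We extend their equal error theorem to every calibrated convex loss of at most exponential growth, to anisotropic features and, with a ridge or elastic net penalty, to every ratio of dimension to sample size. The general rule keeps the ratio of priors and replaces the majority loss by its Moreau envelope. For square loss this rule is again a weight, with an effective dimension in place of the dimension. We also remove the monotonicity assumption by finding the optimal square loss weight exactly, and prove their conjecture that it decreases to one as the classes separate.

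## 1 Introduction

Classifiers trained on imbalanced data tend to fail on the rare class, which is often the one that matters. Last layer retraining (LLR) [2] is an inexpensive remedy: the features are frozen and a linear head is refit with a cost-sensitive objective. The simplest such objective is weighted empirical risk minimization (wERM), which gives each minority sample a weight $\rho$.

The right weight depends on the ratio $\delta=d/n$ of dimension to sample size. As $\delta\to0$ it is the ratio of priors $\pi_-/\pi_+$, whereas weights lose their effect on unregularized separable problems [3]. Between these extremes, Stromberg et al. [1] showed that

$$\tilde\rho=\frac{2\pi_--\delta}{2\pi_+-\delta}\tag{1}$$

equalizes the two class errors. Their theorem requires square loss, identity covariance, no regularization and $\delta<2\pi_+$. Their proof that $\tilde\rho$ minimizes worst-class error (WCE) also assumes that both errors are monotone in $\rho$, and they observe that optimality fails for well-separated classes. In practice, LLR uses logistic loss, a penalty and correlated features. What replaces (1) there, and which weight is actually best?

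Our contributions are as follows:

- We characterize cost-sensitive ERM at finite sample size, for any shared covariance and convex penalty, without assuming strict convexity or uniqueness of the scalar solution (Theorem 1).
- We give a rule that equalizes the errors for general convex losses, and prove that its parameter exists for every $\delta>0$ under a ridge or elastic net penalty. Without a penalty, the rule has the same threshold $\delta<2\pi_+$ for every loss with a unique minimizer. For logistic and hinge loss we also obtain an equalizing pure weight (Theorem 2).
- We find the WCE-optimal weight for square loss. In the setting of [1], with signal strength $s$, the weight (1) is optimal if and only if $s^2\le(4\pi_+\pi_--\delta)/(\delta(\pi_--\pi_+))$ (Theorem 3).
- We show that, with a ridge penalty, the equalizing rules can be tuned from the retraining sample alone (Corollary 4).

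### 1.1 Related Work

**Loss Weighting in High Dimensions.** The closest work is [1], which leaves open anisotropic features, a principled effective dimension, and the optimal weight at large separation. Thrampoulidis et al. [4] observed that weights in isotropic least squares act like a change of priors, and we use their reparameterization in Corollary 2. Takahashi [5] and Obuchi and Tanaka [6] study reweighting with other losses by the non-rigorous replica method.

**Exact Asymptotics.** Systems like ours appear in [7, 8]. Loureiro et al. [8] allow several classes with different covariances, but assume a form of strict convexity and that the fixed point exists and is unique. We use the convex Gaussian minimax theorem (CGMT) [9], at finite sample size as in [10]. Our constrained form of the auxiliary problem follows the viewpoint of [11, 12].

**Other Corrections.** Imbalance can also be treated by adjusting margins [13, 14] or by correcting the intercept after training [15]. In the dual problem, a Moreau envelope adds a constant to the diagonal of the Gram matrix, and class-dependent diagonal terms were proposed for SVMs in [16]. To our knowledge, the amount of smoothing that equalizes the errors has not been identified before.

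## 2 Problem Setup

### 2.1 Data and Metrics

We observe $n_+$ samples with label $+1$ and $n_->n_+$ with label $-1$, and write $\pi_\pm=n_\pm/n$. The features are independent, with $x_i\sim\mathcal N(y_i\mu,\Sigma)$ and $\Sigma\succ0$. Let $s^2=\mu^\top\Sigma^{-1}\mu$ and $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. With $Q$ the Gaussian tail function, a linear model $(\theta,b)$ has errors

$$\mathcal R_\pm=Q\!\left(\frac{\mu^\top\theta\pm b}{\|\theta\|_\Sigma}\right),\qquad \mathrm{WCE}=\max\{\mathcal R_+,\mathcal R_-\}.$$

Throughout, the loss $\ell:\mathbb R\to[0,\infty)$ is convex and *calibrated*, meaning that it is differentiable at $0$ with $\ell'(0)<0$. Its subgradients at $z$ are bounded by $Ce^{C|z|}$. Square, logistic, hinge, squared hinge, Huber and exponential loss all qualify. We write

$$\mathcal M_\ell(u;\lambda)=\min_z\Big\{\ell(z)+\frac{(z-u)^2}{2\lambda}\Big\},\qquad \varphi_\lambda(u)=-\partial_u\mathcal M_\ell(u;\lambda)$$

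for the Moreau envelope and its negative slope, with $\mathcal M_\ell(\cdot\,;0)=\ell$. Finally, $G\sim\mathcal N(0,1)$ and $H\sim\mathcal N(0,I_d)$.

## 3 Finite-Sample Analysis of Cost-Sensitive Last Layer Methods

### 3.1 Weighted and Smoothed ERM

Give each class a weight $w_y>0$ and a smoothing level $\nu_y\ge0$, and let $P$ be a closed proper convex penalty. We minimize

$$\mathcal L(\theta,b)=\sum_{i=1}^n\frac{1}{n_{y_i}}\,\ell_{y_i}\big(y_i(x_i^\top\theta+b)\big)+P(\theta),\qquad \ell_y=w_y\mathcal M_\ell(\cdot\,;\nu_y).\tag{2}$$

The case $\nu_\pm=0$ is wERM with $\rho=w_+n_-/(w_-n_+)$.

The solution is described by four scalars $(m,\alpha,b,\tau)$ with $\alpha,\tau>0$. Given these, set

$$U_y=m+yb+\alpha G,\qquad \lambda_y=\nu_y+\frac{w_y\tau}{n_y},\qquad f_y=w_y\varphi_{\lambda_y},$$

$$a=\sum_y\mathbb Ef_y(U_y),\qquad t=-\sum_y\mathbb Ef_y'(U_y),\qquad\sigma^2=\sum_y\frac{\mathbb E[f_y(U_y)^2]}{n_y},$$

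$$\Theta=\arg\min_\theta\Big\{P(\theta)+\frac t2\|\theta\|_\Sigma^2-\theta^\top(a\mu+\sigma\Sigma^{1/2}H)\Big\}.$$

The system of equations is

$$m=\mathbb E[\mu^\top\Theta],\qquad\alpha^2=\mathbb E\|\Theta\|^2_\Sigma,\qquad\frac{\tau}{n_+}=\frac{\mathbb E[H^\top\Sigma^{1/2}\Theta]}{\sigma n_+},\tag{3}$$

$$\mathbb Ef_+(U_+)=\mathbb Ef_-(U_-).\tag{4}$$

We call a point *$K$-regular* if $s,|m|,|b|\le K$ and $\alpha,\tau/n_+,w_\pm,\lambda_\pm\in[1/K,K]$.

**Theorem 1 (Cost-Sensitive ERM Solution).** *Let $\kappa_n=1/n_++d/n_+^2$, or $\kappa_n=1/n_+$ if $P$ is quadratic or zero. There is $C=C(\ell,K)$ such that the following holds for $0<\varepsilon<1/C$. Suppose a $K$-regular point satisfies each equation of (3) and (4) up to an additive error $\varepsilon^2$. Then, with probability at least $1-C\kappa_n/\varepsilon^4$, the minimum of $\mathcal L$ is attained, and every $(\hat\theta,\hat b)$ with $\mathcal L(\hat\theta,\hat b)\le\min\mathcal L+\varepsilon^2$ satisfies*

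$$|\mu^\top\hat\theta-m|+\big|\|\hat\theta\|_\Sigma-\alpha\big|+|\hat b-b|\le C\varepsilon.$$

The proof is in Appendix A.3. For $\Sigma=I$, $P=0$, $\nu_\pm=0$ and $m=s\gamma$, the equations (3) read $\gamma=as/t$, $\alpha^2-\gamma^2=\sigma^2d/t^2$ and $t\tau=d$. Together with (4), these are the equations of [1, Theorem 1]. The error tolerance covers random class counts. For our losses, the uniqueness hypothesis of that theorem is therefore unnecessary.

The system also shows why the ratio of priors fails. Each sample pulls the fit toward itself, which smooths its loss by $w_y\tau/n_y$. When $w_+=w_-$, the minority loss is smoothed more than the majority loss. We can give the majority the missing smoothing, or compensate for it with a larger weight.

Fix $\ell_+=\ell$, $b=0$, $\tau=n_+\lambda$ and $U=m+\alpha G$, and consider two rules.

**(S) Smoothing.** Keep the ratio of priors, $w_-=1$, and take

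$$\nu_-=\tilde\nu\triangleq\Big(1-\frac{\pi_+}{\pi_-}\Big)\lambda.$$

**(W) Weighting**, for nonincreasing $\ell$. Take $\nu_-=0$ and let $\rho=\tilde\rho$ solve

$$\rho\,\pi_+\,\mathbb E\varphi_\lambda(U)=\pi_-\,\mathbb E\varphi_{\lambda/\rho}(U).$$

**Theorem 2 (Equal Error Solution).** *The equation in (W) has a unique root, and this root exceeds $\pi_-/\pi_+$. Under either rule, (4) holds identically. If $s\le L$, the remaining equations (3) have a $K$-regular solution $(m,\alpha,\lambda)$, with $K=K(\ell,L)$, in each of the following cases.*

1. *(Any overparameterization.) The penalty is $P(\theta)=\frac r2\|\theta\|^2+\frac{r_1}{\sqrt d}\|\theta\|_1$ with $r\in[1/L,L]$ and $r_1\in[0,L]$. The features satisfy $\|\Sigma\|\le L$, $\operatorname{tr}\Sigma\ge n_+/L$ and $d\le Ln_+$. For rule (W) only, $n_-\le Ln_+$.*
2. *(No penalty.) The rule is (S), $P=0$, $\Sigma$ is arbitrary, $\ell$ has a unique minimizer, and $1/L\le\delta/(2\pi_+)\le1-1/L$.*

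*At such a solution, with probability at least $1-C/(n_+\varepsilon^4)$, every minimizer of (2) satisfies*

$$|\mathcal R_+-Q(m/\alpha)|+|\mathcal R_--Q(m/\alpha)|\le C\varepsilon,$$

*where $C=C(\ell,L)$ and $0<\varepsilon<1/C$. If $P=0$ and $\delta\ge2\pi_+$, then (3) has no solution under rule (S), for any loss.*

*Proof Sketch.* Rule (S) gives $\lambda_+=\lambda_-=\lambda$, so $f_+=f_-$ and (4) holds at $b=0$. Rule (W) is (4) rearranged. Solvability of (3) follows from Brouwer's theorem and bounds that are uniform in $n$, and Theorem 1 then gives the errors. The full proof is in Appendix A.4. ∎

Under rule (S), the constants do not depend on the imbalance $n_-/n_+$. For hinge loss, the rule trains the majority with a Huberized hinge. For quadratic losses the envelope is a multiple of the loss, so smoothing becomes a weight. To state it, define the *effective dimension* $\mathrm{df}\triangleq t\tau$.

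**Corollary 1 (Square Loss).** *Let $\ell(z)=\frac12(1-z)^2$. For any $\Sigma$ and $P$, rule (S) is wERM with*

$$\tilde\rho=\frac{2n_--\mathrm{df}}{2n_+-\mathrm{df}}.\tag{5}$$

*For squared hinge loss, (5) holds with $n_\pm$ replaced by $n_\pm\Pr(U<1)$.*

*Proof.* In both cases $\mathcal M_\ell(\cdot\,;\nu)=\ell/(1+\nu)$, so $\tilde\rho=(1+\tilde\nu)n_-/n_+$. Also $\mathrm{df}=2n_+\vartheta\lambda/(1+\lambda)$, where $\vartheta=1$ for square loss and $\vartheta=\Pr(U<1)$ for squared hinge loss. Eliminating $\lambda$ gives the claim. ∎

When $P=0$ we have $\mathrm{df}=d$, and (5) is (1). With a ridge penalty, we can solve the square loss system for every weight. For $k\ge0$ and $j=1,2$, let

$$d_j=\operatorname{tr}\Sigma^j(\Sigma+kI)^{-j},\qquad s_j=\mu^\top\Sigma^{j-1}(\Sigma+kI)^{-j}\mu,\qquad\Delta=\frac{d_2}{4n\pi_+\pi_-}.$$

Assume $d_1<n$. Let $\mathcal I$ be the interval of $p\in(0,1)$ with $pd_1<n_+$ and $qd_1<n_-$, where $q=1-p$. Then

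$$\rho(p)=\frac{p\,(n_--qd_1)}{q\,(n_+-pd_1)}$$

is an increasing bijection from $\mathcal I$ to $(0,\infty)$, with $\rho(\pi_+)=1$. If $d_1<2n_+$, then $\rho(1/2)$ is (5) with $\mathrm{df}=d_1$. Define

$$B(p)=\frac{q-p}{4pq},\qquad V(p)=1-d_2\Big(\frac{p^2}{n_+}+\frac{q^2}{n_-}\Big)=1-\frac{d_2}{n}-4\Delta(p-\pi_+)^2.$$

Since $d_2\le d_1$, we have $V>0$ on $\mathcal I$.

**Corollary 2 (Solution for All Weights).** *Take square loss, $P=\frac k2\|\theta\|^2$, $\nu_\pm=0$ and $p\in\mathcal I$. Write $(p_+,p_-)=(p,q)$ and set $w_y=n_yp_y/(n_y-p_yd_1)$, so that $\rho=\rho(p)$. Then (3) and (4) have a solution with $\mathrm{df}=d_1$ and errors*

$$Q\Big(\frac{m\pm b}{\alpha}\Big)=Q\left(\frac{\sqrt{V(p)}\,\big(s_1\mp B(p)\big)}{\sqrt{s_2+\Delta}}\right).\tag{6}$$

*Proof.* Take $\tau=d_1$. Then $f_y(u)=p_y(1-u)$, $t=1$ and $\Theta=(\Sigma+kI)^{-1}(a\mu+\sigma\Sigma^{1/2}H)$, so the equation for $\tau$ holds. Equation (4) says that $p_y(1-m-yb)=a/2$ for both classes. Together with $m=as_1$, this gives $a=4pq/(1+4pqs_1)$ and $b=-aB$. Finally, $\sigma^2d_2=a^2\Delta+\alpha^2(1-V)$, so the equation $\alpha^2=a^2s_2+\sigma^2d_2$ becomes $\alpha^2V=a^2(s_2+\Delta)$. ∎

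This solution is regular when $s$ is bounded, $d_2\asymp n_+\asymp n$, and $p_y$ and $1-p_yd_1/n_y$ stay away from zero. Theorem 1 then shows that (6) gives the limiting errors. Our normalization of the weights holds the effective dimension fixed as $\rho$ varies. It is immaterial when $k=0$, where $d_1=d_2=d$ and $s_1=s_2=s^2$.

We can now optimize the weight. Let $\bar p=\min\{1/2,\,n_+/d_1\}$ and

$$\Gamma(p)=B(p)+\frac{V(p)\,(p^{-2}+q^{-2})}{16\Delta\,(p-\pi_+)},\qquad p\in(\pi_+,\bar p\,].$$

**Theorem 3 (Optimal Weight).** *The function $\Gamma$ decreases strictly from $+\infty$. The WCE given by (6) is minimized over $\rho$ as follows.*

1. *If $d_1<2n_+$, then $\tilde\rho$ is optimal if and only if*
$$s_1\le\Gamma(1/2)=\frac{1-\Delta}{\Delta(\pi_--\pi_+)}.$$
2. *If $d_1\ge2n_+$, then $\rho\to\infty$ is optimal if and only if $s_1\le\Gamma(n_+/d_1)$.*
3. *In all other cases, the unique optimal weight is $\rho^*=\rho(\Gamma^{-1}(s_1))$. It is strictly decreasing in $s_1$ and tends to $1$ as $s_1\to\infty$.*

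*Proof.* We must maximize $W=\sqrt V(s_1-|B|)$ over $\mathcal I$. If $p>1/2$, then $V(p)<V(1/2)$ and $|B(p)|>0$, so $W(p)<W(1/2)$. For $p<1/2$,

$$\frac{W'}{\sqrt V}=\frac{p^{-2}+q^{-2}}4+\frac{V'}{2V}(s_1-B).$$

First let $p\le\pi_+$, and put $h_y=d_2p_y/n_y\in(0,1)$. Then $V'/2=h_--h_+\ge0$ and $V=1-ph_+-qh_->p(h_--h_+)$. Hence $0\le V'/(2V)<1/p$. Since $0\le B/p<p^{-2}/4$, we get $W'>0$.

For $\pi_+<p<\bar p$, we have $V'=-8\Delta(p-\pi_+)$, so $W'$ has the sign of $\Gamma(p)-s_1$. On this interval $B$, $V$, $p^{-2}+q^{-2}$ and $1/(p-\pi_+)$ are positive and strictly decreasing, and hence so is $\Gamma$. Thus $W$ increases up to $\bar p$ if $s_1\le\Gamma(\bar p)$, and otherwise peaks at $\Gamma^{-1}(s_1)$. This point decreases to $\pi_+$ as $s_1\to\infty$, and $\rho(\pi_+)=1$. ∎

At $k=0$, part 3 proves the conjecture in the appendix of [1]. Part 2 shows that their prescription $\rho\to\infty$ for $\delta>2\pi_+$ is correct only below a signal threshold. The gain can be substantial. For $k=0$, $\pi_+=0.1$, $\delta=0.19$ and $s=3$, formula (6) gives a WCE of about $2.3\%$ at $\tilde\rho=161$ and about $0.9\%$ at $\rho^*\approx5.65$.

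### 3.2 Downsampled ERM

Downsampling keeps $n_+$ majority samples and uses $\ell_\pm=\ell$. The proof of Theorem 1 needs only $n_+\le n_-$, so it covers this case.

**Corollary 3 (Downsampling).** *For any loss and penalty, the equations for downsampling at $b=0$ are those of rule (S) with the noise variance $\sigma^2$ multiplied by $2\pi_->1$. For square loss with $\mu\ne0$ and the same $k$, where $d_1<2n_+$, downsampling has strictly larger WCE in (6) than $\tilde\rho$.*

*Proof.* Both methods have $f_\pm=\varphi_\lambda$. The factor $1/n_++1/n_-$ in $\sigma^2$ becomes $2/n_+$. In (6) at $p=1/2$, where $V=1-\Delta$, this replaces $\Delta$ by $2\pi_-\Delta$. ∎

## 4 Application to Tuning from the Retraining Data

For any loss with $P=\frac r2\|\theta\|^2$, the equations (3) are

$$m=\frac{as_1}t,\qquad\alpha^2=\frac{a^2s_2+\sigma^2d_2}{t^2},\qquad\lambda=\frac{d_1}{tn_+},\tag{7}$$

with $s_j$ and $d_j$ evaluated at $k=r/t$. These four functions have standard random matrix estimators.

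Let $\hat\mu$ be half the difference of the class means, and let $\hat\Sigma$ be the within-class scatter matrix divided by $n$. For $x>0$, set

$$\hat d_1=\operatorname{tr}\hat\Sigma(\hat\Sigma+xI)^{-1},\qquad k=\frac{x}{1-\hat d_1/n},\qquad\hat s_1=\frac xk\,\hat\mu^\top(\hat\Sigma+xI)^{-1}\hat\mu-\frac{\hat d_1}{4n\pi_+\pi_-}.$$

The map $x\mapsto k$ is an increasing bijection of $(0,\infty)$. Regard $\hat d_1$ and $\hat s_1$ as functions of $k$, and put $\hat d_2=(k\hat d_1)'$ and $\hat s_2=(k\hat s_1)'$.

**Corollary 4 (Data-Driven Tuning).** *Let $n\to\infty$ with $d\asymp n_+\asymp n$, with $r>0$ fixed, and with $s$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ bounded. Fix $K$ at least as large as in Theorem 2. Substitute the estimates into (7), and let $(\hat m,\hat\alpha,\hat\lambda)$ minimize the largest residual over $[-K,K]\times[1/K,K]^2$. Then either rule, applied with these values to the same sample, gives $\mathcal R_\pm=Q(\hat m/\hat\alpha)+o_P(1)$.*

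The proof is in Appendix A.5. For square loss, the procedure amounts to using $\hat d_1$ in (5). This gives a consistent effective dimension for ridge LLR, where [1] used a PCA heuristic.

## 5 Limitations and Broader Impacts

**Limitations.** We assume two Gaussian classes with a shared covariance, and we report no experiments. For general losses we prove equality of the errors, while WCE optimality is settled only for square loss and only among class weights. Theorem 1 allows any convex penalty, but we prove solvability only for those in Theorem 2.

**Broader impacts.** Above the threshold in Theorem 3, equalizing the errors makes both classes worse off than they are under $\rho^*$. Users should therefore decide whether they want parity or the smallest worst-class error.

## 6 Conclusion

The overparameterization correction of [1] is the square loss case of a general rule: smooth the majority loss until it matches the smoothing that fitting induces on the minority. With regularization, this rule equalizes the errors at every $\delta$. For square loss, the equalizing weight is optimal up to an explicit signal strength, beyond which the best weight falls toward one.

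## A Proofs

Constants $c,C>0$ depend only on $\ell$ and on $K$ or $L$. They may change from line to line.

### A.1 Technical Tool: CGMT

Let $\mathbf Z$, $g$ and $h$ have independent standard Gaussian entries. For compact sets and continuous $\psi$, define

$$\Phi=\min_w\max_v\ v^\top\mathbf Zw+\psi(w,v),\qquad\phi=\min_w\max_v\ \|w\|g^\top v+\|v\|h^\top w+\psi(w,v).$$

The CGMT [9] states that $\Pr(\Phi<x)\le2\Pr(\phi\le x)$ for all $x$. If the sets are convex and $\psi$ is convex-concave, then also $\Pr(\Phi>x)\le2\Pr(\phi\ge x)$.

Let $y$ denote the label vector. Call $(\theta,\beta,z)\in\mathbb R^d\times\mathbb R\times\mathbb R^n$

- *primary* if $z=\mathbf Z\theta+(\mu^\top\theta)\mathbf 1+\beta y$;
- *auxiliary* if $z=\|\theta\|g+(\mu^\top\theta)\mathbf 1+\beta y+e$ with $\|e\|\le H^\top\theta$.

**Lemma 1.** *A fixed closed set contains a primary point with at most twice the probability that it contains an auxiliary point. A fixed closed convex set contains no primary point with at most twice the probability that it contains no auxiliary point.*

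*Proof.* First let the set be compact. Take $\psi=v^\top((\mu^\top\theta)\mathbf 1+\beta y-z)$ and maximize over $\|v\|\le1$. Apply the CGMT to $w=(\theta,\zeta\beta,\zeta z)$ and let $\zeta\downarrow0$. Both objectives converge uniformly, so both inequalities hold with the Gaussian terms acting on $\theta$ alone.

Now $\Phi,\phi\ge0$. With $H=-h$, they vanish exactly when the set contains a primary or an auxiliary point, respectively. Letting $x\downarrow0$ proves both claims. For a closed set, intersect it with balls of growing radius and take monotone limits. ∎

### A.2 Properties of the Moreau Envelope

We use the following standard facts [17].

- The function $\varphi_\lambda(u)$ is jointly continuous, and it is nonincreasing and $1/\lambda$-Lipschitz in $u$.
- The map $\operatorname{prox}_\lambda(u)=u+\lambda\varphi_\lambda(u)$ is nondecreasing, $1$-Lipschitz and onto $\mathbb R$. It satisfies $-\varphi_\lambda(u)\in\partial\ell(\operatorname{prox}_\lambda(u))$.
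- As $\lambda$ grows, $|\varphi_\lambda(u)|$ is nonincreasing and $\lambda|\varphi_\lambda(u)|$ is nondecreasing. Also $|\varphi_\lambda(u)|\le\min|\partial\ell(u)|\le Ce^{C|u|}$.
- Envelope parameters add under composition. Hence $f_y=-\partial_u\mathcal M_{\ell_y}(\cdot\,;\tau/n_y)$.

Calibration gives $\varphi_\lambda(0)>0$. Since the envelope is bounded below, $\varphi_\lambda$ is not constant, so $t>0$ and $\sigma>0$.

The optimality condition for the prox also gives

$$\varphi_\lambda(T_\lambda(v))=\varphi_1(v),\qquad T_\lambda(v)\triangleq v+(1-\lambda)\varphi_1(v),\tag{8}$$

and the slopes of $T_\lambda$ lie between $1$ and $\lambda$. The next lemma replaces strict convexity.

**Lemma 2 (Curvature).** *At every $K$-regular point there are sets $\mathcal C_\pm\subset[-C,C]$ with the following properties.*

1. *$|f_y(u\pm\varepsilon)-f_y(u)|\ge c\varepsilon$ for all $u\in\mathcal C_y$ and $0<\varepsilon\le c$.*
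2. *$\sum_y\mathbb E[\mathbf 1\{U_y\in\mathcal C_y\}\xi_y\xi_y^\top]\succeq cI_3$, where $\xi_y=(U_y,\ \tau f_y(U_y)/n_y,\ y)$.*

*Proof.* Let $E_j$ be the set of $v\in[-j,j]$ such that $|\varphi_1(v')-\varphi_1(v)|\ge|v'-v|/j$ whenever $|v'-v|\le1/j$. These closed sets increase, and their union contains $E=\{v:\varphi_1'(v)\text{ exists and is nonzero}\}$. Consider

$$I_j=\sum_y\int_{E_j}\big(x_1T_{\lambda_y}(v)+x_2\chi_y\varphi_1(v)+x_3y\big)^2\,dv.$$

This is a continuous function on the compact set of parameters $\|x\|=1$, $\lambda_\pm\in[1/K,K]$, $\chi_+\in[K^{-2},K]$, $\chi_-\in[0,K]$.

Suppose that all $I_j$ vanish at some parameter. Then both integrands vanish almost everywhere on $E$. Let $v^*=\inf\{v:\varphi_1(v)\le0\}\in(0,\infty]$. The Lipschitz function $\varphi_1$ is positive below $v^*$ and tends to $0$ at $v^*$. When $v^*=\infty$, this holds because the envelope is bounded below. Hence $E\cap(v,v^*)$ has positive measure for every $v<v^*$.

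Letting $v\uparrow v^*$ through points where both integrands vanish gives $x_1v\pm x_3\to0$. Thus $x_3=0$, and $x_1=0$ because $v^*>0$. The minority integrand then forces $x_2=0$, a contradiction. By compactness, a single $j$ gives $I_j\ge c$ at all parameters.

Take $\mathcal C_y=T_{\lambda_y}(E_j)$. Part 1 follows from (8). For part 2, put $\chi_y=w_y\tau/n_y$ and change variables by $T_{\lambda_y}$. The Jacobian and the Gaussian density are both bounded below on these sets. ∎

### A.3 Proof of Theorem 1

Replacing $\theta$ by $\Sigma^{1/2}\theta$, we may assume $\Sigma=I$. The margins of $(\theta,\beta)$ are then $z=\mathbf Z\theta+(\mu^\top\theta)\mathbf 1+\beta y$. Its cost is $F(z)+P(\theta)$, where $F(z)=\sum_i\ell_{y_i}(z_i)/n_{y_i}$.

Stein's lemma gives $t\alpha=-\sum_y\mathbb E[Gf_y(U_y)]$. By continuity and compactness, $|a|\le C$, and $t$, $n_+\sigma^2$ and $\sigma^2\tau$ lie in $[c,C]$.

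Define

$$u_i=m+y_ib+\alpha g_i,\qquad v_i=\frac{f_{y_i}(u_i)}{n_{y_i}},\qquad z^\circ=u+\tau v,\qquad\mathcal L^*=\mathbb EF(z^\circ)+\mathbb EP(\Theta).$$

By construction,

$$-v\in\partial F(z^\circ),\qquad a\mu+\sigma H-t\Theta\in\partial P(\Theta).\tag{9}$$

**Step 1: a good event.** We show that, with probability at least $1-C\kappa_n/\varepsilon^4$, each of the following holds up to $C\varepsilon^2$:

$$\mathbf 1^\top v=a,\qquad y^\top v=0,\qquad g^\top v=-t\alpha,\qquad\|v\|^2/\sigma^2=1,$$

$$\mu^\top\Theta=m,\qquad\|\Theta\|^2=\alpha^2,\qquad\sigma H^\top\Theta=\sigma^2\tau,\qquad F(z^\circ)+P(\Theta)=\mathcal L^*.$$

The means are correct up to $C\varepsilon^2$ by hypothesis. By Chebyshev's inequality, it suffices to bound each variance by $C\kappa_n$. The quantities in the first line, and $F(z^\circ)$, are sums of independent terms with total variance at most $C/n_+$.

The Jacobian $J=\partial\Theta/\partial H$ satisfies $0\preceq J\preceq(\sigma/t)I$. The Gaussian Poincaré inequality bounds the variances of $\mu^\top\Theta$ and $\|\Theta\|^2$ by $C/n_+$. It also gives

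$$\operatorname{Var}(\sigma H^\top\Theta)\le2\sigma^2\mathbb E\|\Theta\|^2+2\sigma^2\mathbb E\|JH\|^2\le C(1/n_++d/n_+^2).$$

If $P$ is quadratic, then $J$ is constant and $\operatorname{tr}J=\mathbb E[H^\top\Theta]\le C\sigma n_+$. In that case $\mathbb E\|JH\|^2\le(\sigma/t)\operatorname{tr}J\le C$, and the term $d/n_+^2$ is not needed.

The minimum value in the definition of $\Theta$ has gradient $-\sigma\Theta$ in $H$, so its variance is at most $C/n_+$. Since $P(\Theta)$ equals this value plus $a\mu^\top\Theta+\sigma H^\top\Theta-t\|\Theta\|^2/2$, we get $\operatorname{Var}P(\Theta)\le C\kappa_n$.

Let $\mathcal A=\{i:u_i\in\mathcal C_{y_i}\}$ and $\xi_i=(u_i,\tau v_i,y_i)$. By Lemma 2 and Chebyshev's inequality, we may add the conditions

$$\sum_{i\in\mathcal A}\frac{\xi_i\xi_i^\top}{n_{y_i}}\succeq cI_3,\qquad\sum_i\frac{e^{C_0|g_i|}}{n_{y_i}}\le C,\tag{10}$$

for any fixed constant $C_0$. Steps 2 and 3 take place on this event.

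**Step 2: an auxiliary point of low cost.** Take $\theta=\Theta$, $\beta=b$ and $e=(H^\top\Theta)v/\|v\|$. Since $H^\top\Theta>0$, this defines an auxiliary point, and $e=(1+O(\varepsilon^2))\tau v$.

We have $|\tau v_i|\le C(1+|g_i|)$, so $|z_i-z_i^\circ|\le C\varepsilon^2(1+|g_i|)$. The growth bound on the subgradients and (10) show that the cost is at most $\mathcal L^*+C_1\varepsilon^2$ for a constant $C_1$.

**Step 3: all auxiliary points of low cost are close.** For any auxiliary point, define

$$c_1=\frac{\|\theta\|}\alpha,\qquad c_2=\frac{\|e\|}{\tau\|v\|},\qquad x=(c_1-1,\ c_2-1,\ \beta-c_1b),\qquad X=1+\|x\|.$$

Then $\|\theta\|+|\beta|+\sigma\|e\|\le CX$. Define also the nonnegative gaps

$$A_1=\|\Theta\|\|\theta\|-\Theta^\top\theta,\qquad A_2=\|v\|\|e\|-v^\top e,\qquad D=F(z)-F(z^\circ)+v^\top(z-z^\circ).$$

Let $\Lambda(\theta,z)=(a\mu+\sigma H-t\Theta)^\top\theta-v^\top z$. By (9), the cost is at least

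$$\mathcal L^*+D+\Lambda(\theta,z)-\Lambda(\Theta,z^\circ)-C\varepsilon^2.$$

Both inner products in $\Lambda(\Theta,z^\circ)$ equal $am+\sigma^2\tau-t\alpha^2+O(\varepsilon^2)$, so $\Lambda(\Theta,z^\circ)=O(\varepsilon^2)$. Using $H^\top\theta\ge\|e\|$, we also have

$$\begin{aligned}\Lambda(\theta,z)&=-\|\theta\|g^\top v-t\Theta^\top\theta+\sigma H^\top\theta-v^\top e+(a-\mathbf 1^\top v)\mu^\top\theta-\beta y^\top v\\&\ge tA_1+A_2-C\varepsilon^2X.\end{aligned}$$

With $A=A_1+A_2$, it follows that

$$F(z)+P(\theta)-\mathcal L^*\ge D+cA-C\varepsilon^2X.\tag{11}$$

It remains to bound $D$ from below. Direct substitution gives $z_i-z_i^\circ=x^\top\xi_i+\eta_i$, where

$$\eta=(\mu^\top\theta-c_1m)\mathbf 1+(e-c_2\tau v).$$

The gaps control $\eta$ through the identities

$$\Big\|\theta-\frac{\|\theta\|}{\|\Theta\|}\Theta\Big\|^2=\frac{2\|\theta\|A_1}{\|\Theta\|},\qquad\|e-c_2\tau v\|^2=2c_2\tau A_2.$$

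Since $s\le K$ and $\tau\le Kn_+\le Kn_-$, Cauchy–Schwarz yields

$$|\mu^\top\theta-c_1m|+\sum_i\frac{|\eta_i|}{n_{y_i}}\le C\sqrt{XA}+C\varepsilon^2X.\tag{12}$$

Write $D=\sum_iD_i/n_{y_i}$, where $D_i\ge0$ is the gap in coordinate $i$. For $i\in\mathcal A$, let $\tilde u=u_i\pm\varepsilon$, with the sign of $z_i-z_i^\circ$, and let $\tilde z=\tilde u+\tau f_{y_i}(\tilde u)/n_{y_i}$. Then $|\tilde z-z_i^\circ|\le\varepsilon$. The subgradient inequalities at $\tilde z$ and $z_i^\circ$ give

$$D_i\ge\big(f_{y_i}(u_i)-f_{y_i}(\tilde u)\big)(z_i-\tilde z).$$

If $|z_i-z_i^\circ|\ge\varepsilon$, Lemma 2 therefore gives $D_i\ge c\varepsilon(|z_i-z_i^\circ|-\varepsilon)$. Otherwise this bound is trivial.

The vectors $\xi_i$ are bounded for $i\in\mathcal A$, so (10) implies $\sum_{i\in\mathcal A}|x^\top\xi_i|/n_{y_i}\ge c\|x\|$. Together with (12), this gives

$$D\ge c\varepsilon\|x\|-C\varepsilon\sqrt{XA}-C\varepsilon^2X.$$

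Insert this in (11) and use $C\varepsilon\sqrt{XA}\le cA/2+C'\varepsilon^2X$. For small $\varepsilon$,

$$F(z)+P(\theta)-\mathcal L^*\ge c(A+\varepsilon\|x\|)-C\varepsilon^2.$$

A cost of at most $\mathcal L^*+(C_1+1)\varepsilon^2$ therefore forces $A\le C\varepsilon^2$ and $\|x\|\le C\varepsilon$. By (12), there is then a constant $C_2$ such that

$$|\mu^\top\theta-m|+\big|\|\theta\|-\alpha\big|+|\beta-b|<C_2\varepsilon.\tag{13}$$

**Step 4: transfer.** Apply Lemma 1 to two fixed sets. The first is the closed convex set of points with cost at most $\mathcal L^*+C_1\varepsilon^2$. The second is the closed set of points that have cost at most $\mathcal L^*+(C_1+1)\varepsilon^2$ and violate (13).

With probability at least $1-C\kappa_n/\varepsilon^4$, the first contains a primary point and the second contains none. The sublevel set $\{\mathcal L\le\mathcal L^*+(C_1+1)\varepsilon^2\}$ is then nonempty, closed and bounded, so the minimum is attained. This set contains every $\varepsilon^2$-minimizer, and all its points satisfy (13). ∎

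### A.4 Proof of Theorem 2

**Step 1: rule (W) is well defined.** Let $\ell$ be nonincreasing and $\lambda'<\lambda$. Then $\varphi_{\lambda'}\ge\varphi_\lambda\ge0$ and $\lambda'\varphi_{\lambda'}\le\lambda\varphi_\lambda$. Neither inequality is an identity:

- If $\varphi_{\lambda'}=\varphi_\lambda$, then (8) gives $\varphi_\lambda(u)=\varphi_\lambda(u+(\lambda-\lambda')\varphi_\lambda(u))$. So $\varphi_\lambda$ equals $\varphi_\lambda(0)>0$ along an unbounded progression, which contradicts $\mathcal M_\ell\ge0$.
- At $u=\lambda\ell'(0)$ we have $\operatorname{prox}_\lambda(u)=0\ne\operatorname{prox}_{\lambda'}(u)$.

By continuity, both inequalities are strict in expectation. Thus $\rho^{-1}\mathbb E\varphi_{\lambda/\rho}(U)$ decreases strictly to $0$ as $\rho\to\infty$, and it exceeds $(\pi_+/\pi_-)\mathbb E\varphi_\lambda(U)$ at $\rho=\pi_-/\pi_+$. The root is therefore unique, continuous in the parameters and larger than $\pi_-/\pi_+$.

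Under both rules, (4) holds at $b=0$. Moreover $w_y\le1$, $\lambda_y\le\lambda$ and $a=2\mathbb E\varphi_\lambda(U)$.

**Step 2: an energy inequality.** Consider case 1. Let $(m',\alpha'^2,\lambda')$ be the right-hand sides of (3). They are continuous in $(m,\alpha,\lambda)$, and $|m'|\le L\alpha'$.

Put $Z_y=U+\tau f_y(U)/n_y$. Convexity gives $f_y(U)Z_y\le\ell_y(0)-\ell_y(Z_y)$. Summing expectations, we get

$$am-t\alpha^2+\sigma^2n_+\lambda\le2\ell(0)-\mathbb E\ell(Z_+).$$

Taking the inner product of $\Theta$ with its optimality condition gives

$$am'-t\alpha'^2+\sigma^2n_+\lambda'\ge r\,\mathbb E\|\Theta\|^2\ge\alpha'^2/L^2.$$

Hence

$$\frac{\alpha'^2}{L^2}+\mathbb E\ell(Z_+)\le2\ell(0)+a(m'-m)+t(\alpha^2-\alpha'^2)+\sigma^2n_+(\lambda'-\lambda).\tag{14}$$

**Step 3: upper bounds.** Let $N=\sigma\Sigma^{1/2}H$ and

$$\Psi(x)=\max_\theta\Big\{x^\top\theta-\frac t2\|\theta\|_\Sigma^2-P(\theta)\Big\},$$

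so that $\Theta=\nabla\Psi(a\mu+N)$. Since $\nabla\Psi$ is $1/r$-Lipschitz and $N$ is centered, $\lambda'\le\operatorname{tr}\Sigma/(rn_+)\le L^3$.

Fix $\alpha_1$ with $\alpha_1^2>2L^2\ell(0)$. Clip each coordinate of $(m',\alpha',\lambda')$ to the box $[-m_1,m_1]\times[\zeta,\alpha_1]\times[\zeta,L^3]$. By Brouwer's theorem, the clipped map has a fixed point, at which $\lambda'\le\lambda$. We show that no clipping occurs there if $m_1\ge L\alpha_1$ is large and $\zeta$ is small.

Suppose $m'\ne m$. Then $m$ and $m'$ have the same sign and $|m'|>|m|=m_1$, so $\alpha'>\alpha_1\ge\alpha$. Monotonicity of $\varphi_\lambda$ gives $a\operatorname{sign}(m)\le2|\mathbb E\varphi_\lambda(\alpha G)|\le C$, with $C$ independent of $m_1$ and $\zeta$. Now (14) gives $m'^2/L^4\le2\ell(0)+C|m'|$, which is false for large $m_1$. Hence $m'=m$.

If $\alpha'>\alpha$, then $\alpha'>\alpha_1$, which also contradicts (14). Thus $\alpha'\le\alpha$ and $|m|\le L\alpha$.

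**Step 4: lower bounds.** Since $\Pr(U\le0)\ge Q(L)$, we have $n_+\sigma^2\ge Q(L)\varphi_{L^3}(0)^2\ge c$.

Evaluate the maximum defining $\Psi(a\mu+N)$ at $\nabla\Psi(a\mu)+\nabla\Psi(N)$, and apply the triangle inequality to the $\ell_1$ term. The cross terms are odd in $N$, so $\mathbb E\Psi(a\mu+N)\ge\Psi(a\mu)+\mathbb E\Psi(N)$. Convexity of $\Psi$ gives $N^\top\Theta\ge\Psi(a\mu+N)-\Psi(a\mu)$. Therefore

$$\sigma^2n_+\lambda'\ge\mathbb E\Psi(N)\ge\frac{\sum_j\mathbb E(|N_j|-r_1/\sqrt d)_+^2}{2(tL+r)}\ge\frac{c\,\sigma^2n_+}{1+t}.$$

For the last step, the assumptions on $\Sigma$ imply that at least $n_+/(2L^2)$ coordinates have $\Sigma_{jj}\ge1/(2L^2)$. In particular $d\ge cn_+$, so $r_1/(\sigma\sqrt d)\le C$.

Cauchy–Schwarz gives $\sigma n_+\lambda'\le\sqrt d\,\alpha'$. Hence

$$\min\{\alpha',\lambda'\}\ge\frac c{1+t}.\tag{15}$$

By Stein's lemma, $t\alpha\le\omega(\alpha)$, where

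$$\omega(\alpha)=2\sup_{|m|\le L\alpha,\ 0<\lambda\le L^3}\big|\mathbb E[G\varphi_\lambda(m+\alpha G)]\big|.$$

The growth bound makes $\omega$ bounded on $(0,\alpha_1]$. Also, $\varphi_\lambda(u)-\varphi_\lambda(0)\to0$ as $u\to0$, uniformly in $\lambda$. For $\lambda$ away from zero, this is the Lipschitz bound. For small $\lambda$, both prox points are near $0$, where every subgradient is near $\ell'(0)$. Dominated convergence therefore gives $\omega(\alpha)\to0$ as $\alpha\to0$.

By (15), $c\le\alpha+\omega(\alpha)$. This gives $\alpha\ge c$, then $t\le C$, and then $\alpha',\lambda'\ge c$, all independently of $\zeta$. For small $\zeta$, the fixed point therefore solves (3).

The solution is regular under (S) because $w_\pm=1$ and $\lambda_\pm=\lambda$. Under (W), we have $w_-=\mathbb E\varphi_\lambda(U)/\mathbb E\varphi_{\lambda_-}(U)\ge c$ and $\lambda_-=w_-\lambda n_+/n_-\ge c$. This proves case 1.

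**Step 5: no penalty.** A change of variables lets us take $\Sigma=I$. For each ridge level $r\in(0,1]$, case 1 provides a solution. We bound it uniformly in $r$.

Here $\Theta=(a\mu+\sigma H)/(t+r)$, so $|m|\le L\alpha$ and

$$(t+r)\lambda=\frac d{n_+},\qquad\alpha^2\ge\frac{\sigma^2d}{(t+r)^2}\ge\frac{Q(L)}2\big(\lambda\varphi_\lambda(0)\big)^2.\tag{16}$$

Since $t\lambda/2\le\delta/(2\pi_+)$, Stein's lemma gives

$$\mathbb E[GZ_+]=\alpha(1-t\lambda/2)\ge\alpha/L.\tag{17}$$

Let $z^*$ be the minimizer of $\ell$. Because it is unique, $\ell$ grows at least linearly in both directions. By (14), $\mathbb E\ell(Z_+)\le2\ell(0)$, so $\mathbb E|Z_+-z^*|\le C$. Also $|Z_+-z^*|\le|U-z^*|$. Cauchy–Schwarz now gives

$$\alpha/L\le\big(\mathbb E|Z_+-z^*|\big)^{1/2}\big(\mathbb E[G^2|U-z^*|]\big)^{1/2}\le C\sqrt{1+\alpha},$$

so $\alpha\le C$.

As $\lambda\to\infty$, $\operatorname{prox}_\lambda\to z^*$ locally uniformly. Hence $\mathbb E[GZ_+]\to0$ uniformly over bounded $(m,\alpha)$. But (16) gives $\alpha\ge c$ whenever $\lambda\ge1$, so (17) forces $\lambda\le C$.

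Now (16) gives $\alpha\ge c\lambda$ and $\lambda\ge c/(1+t)$. The argument after (15), with this upper bound on $\lambda$ in place of $L^3$, yields $\alpha,\lambda\ge c$. A subsequential limit as $r\to0$ is a regular solution with $P=0$, which proves case 2.

Conversely, a solution under (S) with $P=0$ satisfies

$$\frac{\delta}{2\pi_+}=\frac{t\lambda}2=1-\mathbb E\operatorname{prox}_\lambda'(U)<1.$$

Finally, $\kappa_n\le C/n_+$ in both cases, so the error bound follows from Theorem 1 with $b=0$. ∎

### A.5 Proof of Corollary 4

**Consistency of the estimates.** The matrix $n\hat\Sigma$ is Wishart with $n-2$ degrees of freedom and is independent of $\hat\mu\sim\mathcal N(\mu,\Sigma/(4n\pi_+\pi_-))$. We use the following case of [18, Theorem 1]. For fixed $x>0$ and deterministic matrices $M$ of bounded trace norm,

$$\operatorname{tr}M\big[x(\hat\Sigma+xI)^{-1}-k(\Sigma+kI)^{-1}\big]\to0$$

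in probability, where $k=k(x)>0$ solves $x=k(1-d_1(k)/n)$.

Taking $M=I/d$ shows that $\hat d_1/n$ and the empirical map $x\mapsto k$ are consistent. Taking $M=\hat\mu\hat\mu^\top$, conditionally on $\hat\mu$, does the same for $\hat s_1$, because

$$\hat\mu^\top(\Sigma+kI)^{-1}\hat\mu=s_1+\frac{d_1}{4n\pi_+\pi_-}+o_P(1).$$

On compact subsets of $x\in(0,\infty)$, all these functions have second derivatives of order $O_P(1)$, and $k'(x)=1/(1-d_2/n)\in[1,C]$. The convergence is therefore uniform there and extends to first derivatives. Since $d_2=(kd_1)'$ and $s_2=(ks_1)'$, it also covers $\hat d_2/n$ and $\hat s_2$.

Every point of the search box has $t\tau\le\sum_yn_y\lambda_y\mathbb E[-\varphi_{\lambda_y}'(U)]\le(1-c)n$. The true solution has $d_1=t\tau$, so its value of $x$ lies in a fixed compact subset of $(0,\infty)$. Its estimated residual is thus $o_P(1)$.

The selected point then also has estimated residual $o_P(1)$. This gives $\hat d_1\le(1-c+o_P(1))n$, so its value of $x$ lies in such a set too. Hence it satisfies the true equations up to $o_P(1)$.

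**Reuse of the sample.** Fix a small $\varepsilon$, and consider the deterministic set of points in the box that satisfy (3) up to $\varepsilon^2$. By compactness and continuity of the two rules, this set has a net of size independent of $n$. We choose the net to approximate $(m,\alpha)$ within $\varepsilon$, and $(w_-,\nu_-)$ within a factor $1\pm c\varepsilon^2$.

Since $\ell\ge0$, we have $\mathcal M_\ell(\cdot\,;\nu)\le\max\{1,\nu'/\nu\}\,\mathcal M_\ell(\cdot\,;\nu')$. The objectives at the selected point and at its net point therefore agree within a factor $1\pm2c\varepsilon^2$. Their minima are at most $2\ell(0)$. For small $c$, the trained model is thus an $\varepsilon^2$-minimizer at the net point.

Theorem 1 and a union bound over the net give $|\mathcal R_\pm-Q(\hat m/\hat\alpha)|\le C\varepsilon$ with probability tending to one. Since $\varepsilon$ was arbitrary, the corollary follows. ∎
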